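# Orbit-finite linear programming over the Rado graph and other free atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Hofman and Lasota proved that orbit-finite linear programming is decidable when atoms have no structure besides equality, and asked about richer atoms. We give a decision procedure for finitary solutions over the Rado graph, the Henson graphs, and every other finitely constrained binary structure with free amalgamation. Optimal values are computable, but no longer rational: over the Rado graph they are exactly the real algebraic numbers. The procedure rests on a Pólya-type criterion for nonnegativity that allows zeros. We also show that neither restriction can be dropped. Finitary solvability is undecidable over the random 3-uniform hypergraph, and finitely supported solvability is undecidable already over the Rado graph.

## 1 Introduction

Infinite but highly symmetric linear programs come up when models of computation are extended with data. One fixes an infinite structure $\mathbb A$ of *atoms*, indexes unknowns and inequalities by tuples of atoms, and requires the program to be invariant under automorphisms of $\mathbb A$. Such a program is *orbit-finite*. It has a finite description, so one may ask an algorithm to solve it.

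Ghosh, Hofman and Lasota [7] found such an algorithm for *equality atoms*, where $\mathbb A$ is a pure set. They showed that optimal values are rational. They also showed that the search for *finitary* solutions (with finitely many non-zero entries) and the search for *finitely supported* solutions (definable from finitely many atoms) reduce to each other. The extension to richer atoms was left open [7, Question 2]. This paper treats atoms that carry a generic relation.

**Example 1.** Let $\mathbb A$ be the Rado graph, with adjacency function $E:\mathbb A^2\to\{0,1\}$. Take an unknown $y$, and an unknown $\mathbf x(\alpha\beta\gamma)$ for every triple of distinct atoms. We minimise $y$ over finitary solutions of

$$\sum_{\alpha\beta\gamma}\mathbf x(\alpha\beta\gamma)=1,\qquad \sum_{\alpha\beta\gamma}\big(E(\delta,\alpha)-E(\delta,\alpha)E(\delta,\beta)E(\delta,\gamma)\big)\,\mathbf x(\alpha\beta\gamma)\ \le\ y\quad(\delta\in\mathbb A).$$

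Let $T$ be the finite set of atoms used by a solution. Every subset of $T$ is the set of neighbours in $T$ of some $\delta$. Choose the subset at random, keeping each atom with probability $p$. Taking expectations gives $y\ge p-p^3$. Conversely, if $\mathbf x$ is uniform on the triples from $n$ atoms, then every row is at most $\max_{p\in[0,1]}(p-p^3)+O(1/n)$. The infimum of $y$ is therefore the irrational number $2/(3\sqrt3)$. ◁

The method of [7] symmetrises a solution over its support $T$. This leaves a bounded number of unknowns and inequalities, with coefficients polynomial in $|T|$. Over the Rado graph both bounds fail. A typical finite graph does not embed in any finite homogeneous graph, and a single row can select an arbitrary subset of $T$. Passing to the limit, as in Example 1, does not suffice either. It proves feasibility only when the inequalities hold with slack, and equations leave no slack.

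### Contribution

We work with *free atoms*: homogeneous structures with free amalgamation, given by finitely many forbidden substructures.

Our main result is that finitary orbit-finite linear programming is decidable over all binary free atoms. More precisely, we compute a semialgebraic description of the set of orbit sums of all finitary solutions. This gives the optimal value and tells whether it is attained. Conversely, over the Rado graph every open convex semialgebraic set over $\mathbb Q$ arises in this way, up to its boundary.

The key step is to view a row as a colouring of the atoms, so that its left-hand side becomes a function of bounded degree in the colours. We give a finite criterion for such a function to become nonnegative after averaging over finitely many automorphisms. The criterion prescribes a pattern of zeros, and asks for strict positivity of finitely many polynomials on the border of that pattern. Its proof uses infinite invariant measures.

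We also prove two undecidability results for real solutions. Together with [7] they complete the following table.

| Atoms | Finitary solutions | Finitely supported solutions |
|---|---|---|
| equality | decidable [7] | decidable [7] |
| Rado graph, Henson graphs | **decidable** | **undecidable** |
| random $h$-uniform hypergraph, $h\ge3$ | **undecidable** | **undecidable** |

### Related research

Orbit-finite linear *equations* were solved over equality atoms in [6]. Yang, Bojańczyk and Klin [19] solve equations with finitary columns over binary free atoms and their generically ordered expansions. Evans [5] gives a membership test for submodules of permutation modules over Ramsey structures. Thus the case of finitary columns in Section 5 should not be regarded as new. To our knowledge, no procedure for *inequalities* was known over any of the structures in the last two rows of the table.

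Averaging of solutions and orbit sums are taken from [7], and our *heads* play the role of its head inequalities. Our criterion is a relative of Pólya's theorem with zeros [3], and of the criterion in [4] for a module of polynomials to contain a positive element. Lemma 14 is a form of a result of Jahel and Tsankov [11]. The first two steps of Lemma 15 follow Tsankov's classification of non-singular actions [18] and the de Finetti theorem of [11]. We include direct proofs of the cases that we need.

The undecidability proofs use the familiar encoding of machines by piecewise affine maps [12]. The proof for hypergraphs forces a limit structure by sums of squares of densities, in the manner of [8, 14].

### Outline

Sections 2 and 3 fix the setting, and Section 4 states the results. Sections 5–7 develop the tools: linear equations, boxes, and the criterion for nonnegativity. Section 8 contains the decision procedure, Section 9 treats optimisation, and Section 10 proves undecidability. Section 11 lists open questions.

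## 2 Preliminaries on free atoms

### Free atoms

Signatures are finite and relational, and substructures are induced. Two distinct elements of a structure are *linked* in it if they occur together in a tuple of some relation. A non-empty structure is *irreducible* if every two of its distinct elements are linked. The *free amalgam* of two structures over their common part is their union, with no further tuples.

Let $\mathcal F$ be a finite set of finite irreducible structures. The finite structures that embed no member of $\mathcal F$ are closed under free amalgams. If some non-empty structure is among them, they have an infinite Fraïssé limit $\mathbb A$, which we call *free atoms*. We call $\mathbb A$ *binary* if all relations have arity at most 2, and *unary* if no two atoms are linked. Binary examples include equality atoms, the Rado graph, the Henson graphs (the generic $K_n$-free graphs) and the generic directed graph.

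Greek letters $\alpha,\beta,\gamma$ denote atoms. For finite $S\subseteq\mathbb A$, let $\mathrm{Aut}_S$ be the group of automorphisms that fix $S$ pointwise, and let $\mathrm{Aut}=\mathrm{Aut}_\emptyset$. Orbits of $\mathrm{Aut}_S$ are called *$S$-orbits*. An object fixed by $\mathrm{Aut}_S$ is *$S$-supported*. It is *finitely supported* if this holds for some finite $S$, and *equivariant* if it holds for $S=\emptyset$. We often treat a tuple as the set of its entries. We use the following standard facts.

- **(F1)** A countable structure embeds in $\mathbb A$ if all its finite irreducible substructures do. If it contains a finite substructure $T$ of $\mathbb A$, the embedding can be chosen to fix $T$.
- **(F2)** The $S$-orbit of a tuple is determined by its equalities and relations over $S$. In particular, the $S$-orbits of $n$-tuples are finitely many and can be listed. Every finite set disjoint from $S$ can be moved off any other finite set by an element of $\mathrm{Aut}_S$.
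- **(F3)** Every finite $T\subseteq\mathbb A$ is contained in a finite $H\subseteq\mathbb A$ such that every isomorphism between substructures of $T$ extends to an automorphism of $H$.

Fact (F3) is the extension property for partial automorphisms. See [10] for graphs and [9, 16] for free amalgamation classes.

### Twins

Let $I\subseteq T\subseteq\mathbb A$ be finite. The *blow-up of $T$ at $I$* adds to $T$ a new element $\alpha'$, the *twin* of $\alpha$, for each $\alpha\in I$. A tuple belongs to a relation of the blow-up if it does not contain both an atom and its twin, and erasing the primes gives a tuple of that relation in $T$. Irreducible substructures of the blow-up embed in $T$. By (F1) we may therefore take the twins to be atoms.

### Averages

An *$S$-average* is an operator $v\mapsto\frac1n\sum_{j=1}^n\pi_jv$ with $\pi_1,\dots,\pi_n\in\mathrm{Aut}_S$. An *average* is an $\emptyset$-average.

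**Lemma 2.** *Let $\mathrm{Aut}$ act linearly on a real vector space in which every vector is finitely supported. If $w=\sum_{i=1}^k(\pi_iv_i-v_i)$ with all $\pi_i\in\mathrm{Aut}_S$, then some $S$-average maps $w$ to $0$.*

*Proof.* Let $T_i\supseteq S$ support $v_i$. Apply (F3) to the union of all $T_i$ and $\pi_i(T_i)$, obtaining $H$. Let $\Gamma$ be the finite group of automorphisms of $H$ that fix $S$ pointwise. Each of them extends to $\mathbb A$, and so $\Gamma$ acts on the $H$-supported vectors. Some $\rho_i\in\Gamma$ agrees with $\pi_i$ on $T_i$, whence $\pi_iv_i=\rho_iv_i$. Finally, $\sum_{\rho\in\Gamma}\rho(\rho_iv_i-v_i)=0$. ∎

## 3 Orbit-finite linear programming

An *orbit-finite set* with support $S$ is a finite disjoint union of $S$-orbits of tuples. The empty tuple is allowed. The largest length of a tuple is the *atom dimension*. The more general orbit-finite sets of [2] are quotients of these. Pulling a system back along the quotient map only duplicates rows and columns, which affects neither finitary solvability nor optimal values.

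An *orbit-finite system* $(\mathbf A,\mathbf t)$ consists of orbit-finite sets $B$ and $C$, a matrix $\mathbf A:B\times C\to\mathbb Q$ and a target $\mathbf t:B\to\mathbb Q$, all supported by a given finite set $S$. The input lists their values on $S$-orbits. A *solution* is a finitely supported vector $\mathbf x:C\to\mathbb R$ such that

$$\sum_{c\in C}\mathbf A(b,c)\,\mathbf x(c)\ \ge\ \mathbf t(b)\qquad(b\in B),$$

where each sum is required to have finitely many non-zero terms. A vector is *finitary* if it has finitely many non-zero entries.

For finitary $\mathbf x$, the *orbit-sum vector* $\mathbf x^\Sigma$ assigns to every $S$-orbit $U\subseteq C$ the number $\sum_{c\in U}\mathbf x(c)$. It is preserved by $S$-averages. The *shadow* of a system is the finite-dimensional convex set

$$\{\mathbf x^\Sigma\mid \mathbf x\text{ is a finitary solution}\}.$$

A set is *semialgebraic* if it is a Boolean combination of polynomial inequalities. Throughout, we require these to have rational coefficients.

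## 4 Results

### Solvability problems

We keep the names used in [7]. All solutions are real.

> **Fin-Ineq-Solv** (respectively, **Ineq-Solv**)
> *Input:* an orbit-finite system of linear inequalities.
> *Question:* does it have a finitary solution (respectively, a solution)?

**Theorem 3.** *Over binary free atoms, the shadow of every orbit-finite system is semialgebraic. A description of it can be computed from the system, the signature and $\mathcal F$. In particular, Fin-Ineq-Solv is decidable.*

(The proof is in Section 8.)

### Optimisation problems

An objective function is given by a finitely supported vector $\mathbf s:C\to\mathbb Q$.

**Theorem 4.** *Over binary free atoms, the supremum of $\mathbf s\cdot\mathbf x$ over the finitary solutions of a system is $\pm\infty$ or a real algebraic number. One can compute it and decide whether it is attained.*

The use of real algebraic geometry is forced by the problem.

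**Theorem 5.** *Let $\mathbb A$ be free and not unary. For every non-empty open convex semialgebraic set $K\subseteq\mathbb R^n$ there is a system whose shadow, projected to $n$ coordinates, lies between $K$ and its closure. In particular, every real algebraic number is the supremum of a finitary orbit-finite linear program.*

(Both proofs are in Section 9.)

### Undecidability

Theorem 3 extends neither to higher arity nor to all finitely supported solutions.

**Theorem 6.** *For every $h\ge3$, Fin-Ineq-Solv is undecidable over the random $h$-uniform hypergraph, even for equivariant systems of fixed atom dimension.*

**Theorem 7.** *Over any free atoms that are not unary, Ineq-Solv is undecidable, even in fixed atom dimension.*

(Both proofs are in Section 10.) Theorem 6 is specific to inequalities, since the corresponding problem for equations is decidable by Lemma 9. Theorem 7 and [7] yield a dichotomy: among free atoms that form a single orbit, Ineq-Solv is decidable exactly for equality atoms.

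## 5 Linear equations

In this section $\mathbb A$ is free, of any arity. We first make the columns of a matrix finitary.

**Lemma 8.** *Given an equivariant matrix $\mathbf M:B\times C\to\mathbb Q$, one can compute an equivariant matrix $\mathbf M':B'\times C\to\mathbb Q$ with finitary columns such that $\mathbf M\mathbf x=0\iff\mathbf M'\mathbf x=0$ for all finitary $\mathbf x$.*

*Proof.* Let $\varphi:B\to\mathbb R$ be finitely supported, let $b\in B$, and let $N\subseteq\mathbb A$ be finite. Take a support $T\supseteq N$ of $\varphi$. For $I\subseteq N$, blow up $T$ at $I$, and let $N^I$ be the copy of $N$ in which the atoms of $I$ are replaced by their twins. Freely amalgamate the blow-up with a copy of $N\cup b$, in which $N^I$ plays the role of $N$. Let $b^I$ be the resulting copy of $b$, and put

$$\Delta_{b,N}\varphi=\sum_{I\subseteq N}(-1)^{|I|}\varphi(b^I).$$

This number does not depend on $T$, and it depends on $b$ only through its $N$-orbit. We prove two properties.

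*(i) If $T_0$ supports $\varphi$ and $N\not\subseteq T_0$, then $\Delta_{b,N}\varphi=0$.*

Take $T\supseteq T_0\cup N$, an atom $\alpha\in N\setminus T_0$, and $I\not\ni\alpha$. Replacing $\alpha$ by $\alpha'$ is an isomorphism from $T_0\cup N^I$ to $T_0\cup N^{I\cup\{\alpha\}}$. Hence $b^I$ and $b^{I\cup\{\alpha\}}$ lie in the same $T_0$-orbit, and the terms cancel in pairs.

*(ii) If $\varphi\ne0$, then $\Delta_{b,N}\varphi\neq0$ for some $b$ and $N$.*

Let $T$ support $\varphi$. Let $N(b)$ consist of the atoms of $T$ that are entries of $b$, or are linked in $T\cup b$ to an entry outside $T$. Among the $b$ with $\varphi(b)\ne0$, minimise first the number of entries in $T$, and then $|N(b)|$. Put $N=N(b)$.

The structure $T\cup b$ is the free amalgam of $T$ and $N\cup b$ over $N$, so $\varphi(b^\emptyset)=\varphi(b)$. If $I$ contains an entry of $b$, then $b^I$ has fewer entries in $T$. If $I\neq\emptyset$ contains none, then $b^I$ has the same entries in $T$, and $N(b^I)\subseteq N\setminus I$. In both cases $\varphi(b^I)=0$. Thus $\Delta_{b,N}\varphi=\varphi(b)\neq0$.

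Now let $d$ be the atom dimension of $C$. Index the rows of $\mathbf M'$ by pairs consisting of a non-repeating tuple $N$ of length at most $d$ and an $N$-orbit in $B$. The entry in column $c$ is $\Delta_{b,N}\mathbf M(\cdot,c)$, for any $b$ in that $N$-orbit. By (i), this expression vanishes unless $N\subseteq c$. So the columns are finitary, and longer tuples $N$ would only give zero rows. Applying (ii) to $\varphi=\mathbf M\mathbf x$ finishes the proof. ∎

**Lemma 9.** *Given an equivariant system of equations $\mathbf M\mathbf x=\mathbf t$ and a finite set $S$, one can compute the set of $S$-orbit-sum vectors of its finitary solutions. This set is empty or is a rational affine subspace.*

*Proof.* Append $-\mathbf t$ as a column indexed by the empty tuple. The requirement that its coefficient be 1 is a condition on orbit sums, so we may assume $\mathbf t=0$. By Lemma 8 we may assume that the columns are finitary.

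The $S$-orbit sums of the column $\mathbf M(\cdot,c)$ depend only on the $S$-orbit of $c$. Hence $(\mathbf M\mathbf x)^\Sigma=\mathbf M^\Sigma\mathbf x^\Sigma$ for a computable finite matrix $\mathbf M^\Sigma$. We claim that the required set is its kernel.

One inclusion is clear. For the other, suppose that $\mathbf M^\Sigma\mathbf x^\Sigma=0$. Then $\mathbf M\mathbf x$ is finitary and has zero orbit sums, so it is a sum of vectors $\pi v-v$ with $\pi\in\mathrm{Aut}_S$. By Lemma 2, some $S$-average maps it to $0$. The same average maps $\mathbf x$ to a solution with the same orbit sums. ∎

## 6 Boxes

Fix a finite set $\Lambda$ of colours. The group $\mathrm{Aut}$ acts on the compact space $\Omega=\Lambda^{\mathbb A}$ of *colourings*. A function $f:\Omega\to\mathbb R$ is *local* if it depends on the colours of finitely many atoms. It has *degree at most $d$* if it is a finite sum of functions that depend on at most $d$ atoms each.

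A *box* consists of a non-repeating tuple $a=\alpha_1\dots\alpha_n$ and an $a$-supported assignment $\beta\mapsto Q(\beta)$ of non-empty sets of colours to atoms. We identify it with the set $\prod_\beta Q(\beta)\subseteq\Omega$ when convenient. A *box type* $\tau$ is an orbit of boxes, and $n$ is its *dimension*. The type contains exactly one box $Q_a$ for each $a$ in some orbit $O_\tau$ of tuples. There are finitely many types of each dimension. We say that $f$ *vanishes on $\tau$*, or that $\tau$ *lies in* a set, if this holds for all boxes of type $\tau$.

A *weighting* $p$ of $\tau$ assigns to each $a$-orbit of atoms a probability distribution on $\Lambda$ that is positive exactly on the colours allowed by $Q_a$. We transport it along automorphisms to all $a\in O_\tau$. The weightings form a product of finitely many open simplices. Colouring the atoms independently according to $p$ gives a probability measure $\mu_{a,p}$ with topological support $Q_a$.

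Let $\alpha_i'$ be the twin of $\alpha_i$ in the blow-up of $a$ at $\alpha_i$. For $I\subseteq\{1,\dots,n\}$, define the box $Q_a^I$ by replacing $Q_a(\alpha_i)$ with $Q_a(\alpha_i')$ for all $i\in I$. Define the measure $\mu^I_{a,p}$ by replacing the distributions in the same way. The boxes $Q_a^I$ form a type $\tau^I$ of dimension $n$. For $I\ne\emptyset$ we call $\tau^I$ a *degeneration* of $\tau$.

**Lemma 10.** *Let $\tau$ be a box type and $f$ a local function.*

1. *If $\tau$ lies in a closed set, then so do its degenerations.*
2. *The function $f$ vanishes on all but finitely many boxes of type $\tau$ if and only if it vanishes on all degenerations of $\tau$.*
3. *If $f$ has degree at most $d$ and vanishes on all degenerations of $\tau$, but not on $\tau$, then $\tau$ has dimension at most $d$.*

*Proof.* Let $I\neq\emptyset$ and let $T\supseteq a$ be finite. Blow up $T$ at $\{\alpha_i\mid i\in I\}$, and let $a'\in O_\tau$ arise from $a$ by replacing these atoms with their twins. For $i\in I$, the pair $(a',\alpha_i)$ is in the orbit of $(a,\alpha_i')$. For every other $\beta\in T$, the pair $(a',\beta)$ is in the orbit of $(a,\beta)$. Hence $Q_{a'}$ and $Q_a^I$ agree on $T$. Enlarging $T$ produces infinitely many such $a'$. This proves (1) and the "only if" part of (2).

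Conversely, $f$ depends on the colours of all of $\alpha_1,\dots,\alpha_n$ for only finitely many $a$. If it ignores $\alpha_i$, then it takes the same values on $Q_a$ as on $Q_a^{\{i\}}$. This proves the "if" part.

For (3), take $z\in Q_a$ with $f(z)\neq0$, and colours $\kappa_i\in Q_a(\alpha_i')$. Let $z^I\in Q_a^I$ arise from $z$ by giving $\alpha_i$ the colour $\kappa_i$ for $i\in I$. Then $\sum_I(-1)^{|I|}f(z^I)=f(z)\ne0$. This alternating sum is zero for every function that ignores some $\alpha_i$, so $n\le d$. ∎

We define the *head* of a local function $f$ at $\tau$ by

$$\mathrm{hd}_\tau(f)(p)=\sum_{a\in O_\tau}\ \sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}\int f\,d\mu^I_{a,p}.$$

The inner sum cancels if $f$ ignores some atom of $a$. Thus the head is a polynomial in $p$, computable when $f$ is rational-valued. It is linear in $f$, and $\mathrm{hd}_\tau(\pi f)=\mathrm{hd}_\tau(f)$ for all $\pi\in\mathrm{Aut}$. If $f$ vanishes on the degenerations of $\tau$, then

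$$\mathrm{hd}_\tau(f)(p)=\sum_{a\in O_\tau}\int f\,d\mu_{a,p}.\tag{1}$$

## 7 A criterion for nonnegativity

Fix $d\in\mathbb N$ and a closed equivariant set $X\subseteq\Omega$. Let $\mathcal B$ be the finite set of box types of dimension at most $d$ that lie in $X$.

**Definition 11.** A set $Z\subseteq\mathcal B$ is *closed* if for every $\tau\in\mathcal B\setminus Z$ some function of degree at most $d$ vanishes on all types in $Z$ but not on $\tau$. A type $\tau\in\mathcal B\setminus Z$ is *$Z$-critical* if all its degenerations belong to $Z$. A closed set $Z$ *certifies* $f$ if

- $f$ vanishes on all types in $Z$, and
- $\mathrm{hd}_\tau(f)(p)>0$ for every $Z$-critical type $\tau$ and every weighting $p$ of $\tau$.

If $Z$ certifies $f$, then it also certifies every average of $f$.

**Theorem 12.** *Let $f$ have degree at most $d$.*

1. *If $f\ge0$ on $X$, then some closed set certifies $f$.*
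2. *If some closed set certifies $f$, then some average of $f$ is nonnegative on $X$.*

**Example 13.** Over equality atoms, consider the system $\sum_{\alpha\ne\beta}\mathbf x(\alpha)\ge1$ $(\beta\in\mathbb A)$ from [7]. Encode the row $\beta$ by colouring $\beta$ black and all other atoms white. Then $X$ consists of the colourings with at most one black atom, $d=1$, and $f(z)=\sum_{\alpha\text{ white}}\mathbf x(\alpha)-1$.

The set $\mathcal B$ consists of the all-white type $\tau_0$ of dimension 0, the type $\tau_1$ with a black parameter, and its all-white degeneration. There are three closed sets.

- For $Z=\emptyset$, only $\tau_0$ is critical, and its head is $\mathbf x^\Sigma-1$.
- For $Z=\mathcal B\setminus\{\tau_1\}$, vanishing forces $\mathbf x^\Sigma=1$. The head at $\tau_1$ is then $-\mathbf x^\Sigma=-1$.
- No $f$ of this form vanishes on $Z=\mathcal B$.

The shadow is therefore $(1,\infty)$, in agreement with [7]. ◁

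### 7.1 Independence

Let $\mathrm{Aut}$ act on a real Hilbert space by linear isometries. Write $\mathcal H_S$ for the subspace of $S$-supported vectors and $\Pi_S$ for the orthogonal projection onto it. Recall that $\Pi_S\xi$ is the element of least norm in the closed convex hull of $\mathrm{Aut}_S\,\xi$.

**Lemma 14.** *If $\xi\in\mathcal H_S$ and $\eta\in\mathcal H_T$, then $\langle\xi,\eta\rangle=\langle\Pi_{S\cap T}\xi,\eta\rangle$.*

*Proof.* Put $R=S\cap T$. We first show that $\langle\pi\xi,\eta\rangle=\langle\xi,\eta\rangle$ whenever $\pi\in\mathrm{Aut}_R$ and $\pi(S)\cap T=R$. We use the double-limit argument of [13].

Take copies $S_i$ of $S$ and $T_j$ of $T$, for $i,j\in\mathbb N$, any two of which meet exactly in $R$. Make $S_i\cup T_j$ a copy of $\pi(S)\cup T$ if $i<j$, and a copy of $S\cup T$ otherwise. Add no other tuples. Every irreducible substructure lies in some $S_i\cup T_j$, so by (F1) the whole structure embeds in $\mathbb A$ over $R$.

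Let $\xi_i$ and $\eta_j$ be the corresponding translates of $\xi$ and $\eta$. Then $\langle\xi_i,\eta_j\rangle$ equals $\langle\pi\xi,\eta\rangle$ for $i<j$, and $\langle\xi,\eta\rangle$ otherwise. Along weakly convergent subsequences, both iterated limits equal the inner product of the weak limits. So the two values coincide.

Now let $\xi'=\sum_k\lambda_k\pi_k\xi$ be a convex combination, with $\pi_k\in\mathrm{Aut}_R$, within distance $\varepsilon$ of $\Pi_R\xi$. By (F2), some $\rho\in\mathrm{Aut}_R$ moves all the sets $\pi_k(S)\setminus R$ off $T$. Then $\rho\xi'$ is still within $\varepsilon$ of $\Pi_R\xi$, and $\langle\rho\xi',\eta\rangle=\langle\xi,\eta\rangle$. Let $\varepsilon\to0$. ∎

### 7.2 Invariant measures

Let $D\subseteq\Omega$ be clopen, and let $f$ be a local function that vanishes outside $D$. In the next two lemmas we assume the following.

> **(∗)** Let $\tau$ be a box type of any dimension that lies in $X$. If the number of boxes of type $\tau$ that meet $D$ is finite and non-zero, then $\sum_{a\in O_\tau}\int f\,d\mu_{a,p}>0$ for every weighting $p$ of $\tau$.

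Put $U=X\cap\bigcup_{\pi\in\mathrm{Aut}}\pi D$. The union is countable, because $D$ is finitely supported.

**Lemma 15.** *Let $m$ be an $\mathrm{Aut}$-invariant Borel measure on $\Omega$, concentrated on $U$, with $0<m(D)<\infty$. Then $\int f\,dm>0$.*

*Proof.* The measure $m$ is $\sigma$-finite, and we consider sets up to null sets. It suffices to find one invariant set $U'$ with $\int_{U'}f\,dm>0$. Indeed, the restriction of $m$ to any non-null invariant set satisfies the same assumptions. Hence a maximal disjoint family of such sets $U'$, which is necessarily countable, covers $U$.

*Step 1 (a piece of finite measure).* Choose $S$ of least size such that some set $W$ with $0<m(W)<\infty$ is $\mathrm{Aut}_S$-invariant. Such an $S$ exists, since $D$ is finitely supported. Replace $W$ by the union of its finitely many translates under the automorphisms that preserve $S$ as a set.

In $L^2(m)$ we have $\mathcal H_R=0$ whenever $|R|<|S|$. Otherwise a set $\{|\xi|>\varepsilon\}$, with $\xi\in\mathcal H_R$, would contradict minimality.

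Let $a$ enumerate $S$, let $O$ be its orbit, and put $W_{\pi a}=\pi W$. Two of these sets coincide if their tuples contain the same atoms. Otherwise their indicator functions are orthogonal by Lemma 14, so the sets are disjoint. Writing $U'$ for their union, we obtain an integer $r\ge1$ with

$$\sum_{a'\in O}\mathbf 1_{W_{a'}}=r\cdot\mathbf 1_{U'}.$$

*Step 2 (a mixture of product measures).* For an atom $\beta$ and a colour $\kappa$, put

$$p_{\beta,\kappa}=\Pi_S\big(\mathbf 1_W\cdot[z(\beta)=\kappa]\big).$$

These functions are nonnegative, depend on $\beta$ only through its $S$-orbit, and satisfy $\sum_\kappa p_{\beta,\kappa}=\mathbf 1_W$. Their values at almost every $\omega\in W$ thus determine a box type $\tau(\omega)$ with $O_{\tau(\omega)}=O$, and a weighting $p(\omega)$ of it.

Let $\beta_1,\dots,\beta_k$ be distinct atoms, and let $\theta\in\mathcal H_S$ be bounded and zero outside $W$. Lemma 14, for the supports $S\cup\{\beta_1\}$ and $S\cup\{\beta_2,\dots,\beta_k\}$, gives

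$$\int\theta\prod_{j=1}^k[z(\beta_j)=\kappa_j]\,dm=\int\theta\,p_{\beta_1,\kappa_1}\prod_{j=2}^k[z(\beta_j)=\kappa_j]\,dm.$$

Iterating from $\theta=\mathbf 1_W$, we get $m(W\cap Y)=\int_W\mu_{a,p(\omega)}(Y)\,dm(\omega)$ for all cylinders $Y$, and hence for all Borel sets $Y$. Translating this identity and summing over $O$ yields

$$r\cdot m(U'\cap Y)=\int_W\ \sum_{a'\in O}\mu_{a',p(\omega)}(Y)\ dm(\omega).\tag{2}$$

*Step 3 (applying the assumption).* Take $Y=\Omega\setminus U$ in (2). For almost every $\omega$, all the measures $\mu_{a',p(\omega)}$ are concentrated on $U$. Therefore $\tau(\omega)$ lies in $X$, and some box of this type meets $D$.

Next take $Y=D$. The sum $\sum_{a'}\mu_{a',p(\omega)}(D)$ is finite for almost every $\omega$. Its terms take finitely many values, because $D$ is finitely supported, and a term is positive exactly when its box meets $D$. So only finitely many boxes of type $\tau(\omega)$ meet $D$.

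Thus (∗) applies for almost every $\omega$. Since $|f|$ is bounded by a multiple of $\mathbf 1_D$, we may integrate $f$ against both sides of (2). This gives $\int_{U'}f\,dm>0$. ∎

**Lemma 16.** *Some average of $f$ is nonnegative on $X$.*

*Proof.* Let $V$ be the space of restrictions to $X$ of those local functions that vanish on $X$ outside a finite union of translates of $D$. It contains $f$ and $e=\mathbf 1_D$. Let $K\subseteq V$ be the convex cone of all vectors

$$g+\sum_i(\pi_ig_i-g_i)\qquad(g,g_i\in V,\ g\ge0,\ \pi_i\in\mathrm{Aut}).$$

If $f\in K$, then Lemma 2 gives an average that annihilates the sum, and we are done.

Suppose that $f\notin K$. Every $g\in V$ satisfies $|g|\le L\sum_{i=1}^n\pi_ie$ for some $L$ and $\pi_i$, and so $Ln\,e\pm g\in K$. Hence $e$ is an algebraically interior point of $K$. By the Hahn–Banach theorem, some non-zero linear functional $\lambda$ is nonnegative on $K$ and has $\lambda(f)\le0$. This functional is positive and invariant. Moreover $\lambda(e)>0$, because $|\lambda(g)|\le Ln\,\lambda(e)$.

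The space $V$ consists of the locally constant, compactly supported functions on the locally compact space $U$. By Carathéodory's theorem, $\lambda$ is integration against a unique Borel measure $m$ on $U$. By uniqueness, $m$ is invariant, and $m(D)=\lambda(e)$. Lemma 15 gives $\lambda(f)>0$, a contradiction. ∎

### 7.3 Proof of Theorem 12

(1) Let $Z$ be the set of types in $\mathcal B$ on which $f$ vanishes. It is closed, as witnessed by $f$ itself. If $\tau$ is $Z$-critical, then its head is given by equation (1). All terms there are nonnegative. At least one is positive, because $f$ does not vanish on $\tau$ and $\mu_{a,p}$ has support $Q_a$.

(2) Let $Z$ certify $f$. For each $\sigma\in\mathcal B\setminus Z$ choose a function $g_\sigma$ of degree at most $d$ that vanishes on $Z$ but not on $\sigma$. Let $D$ be the clopen set on which $f$ or some $g_\sigma$ is non-zero. A type in $\mathcal B$ belongs to $Z$ exactly when none of its boxes meets $D$.

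We verify (∗). Suppose that $\tau$ lies in $X$, and that a finite non-zero number of its boxes meet $D$. By Lemma 10(2), the function $f$ and all $g_\sigma$ vanish on the degenerations of $\tau$. One of these functions does not vanish on $\tau$, so $\tau$ has dimension at most $d$ by Lemma 10(3). Hence $\tau\in\mathcal B\setminus Z$.

The degenerations of $\tau$ belong to $\mathcal B$ by Lemma 10(1). They avoid $D$, so they belong to $Z$. Thus $\tau$ is $Z$-critical, and (∗) follows from equation (1). Lemma 16 completes the proof. ∎

## 8 Decidability of finitary solvability

We now prove Theorem 3. Let $\mathbb A$ be binary, and let $\ell\ge2$ bound the sizes of the structures in $\mathcal F$.

### 8.1 Preliminaries

We may assume that the system is equivariant. To see this, let $S$ be its support, and expand $\mathbb A\setminus S$ by a unary predicate for each $S$-orbit. The result is homogeneous, with automorphism group $\mathrm{Aut}_S$.

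It is again binary and free. Its forbidden structures are the irreducible structures with at most $\ell$ elements that do not embed in it. Indeed, removing the atoms of $S$ from a copy of a member of $\mathcal F$ leaves such a structure. Finally, deleting the entries from $S$ turns $S$-orbits of tuples into orbits of tuples.

### 8.2 Rows as colourings

Let $d$ be the atom dimension of $C$, and fix an orbit $O\subseteq B$. As colours take the orbits of $O\times\mathbb A$. A row $b\in O$ defines the colouring $z_b$ that sends $\alpha$ to the orbit of $(b,\alpha)$. Let $X_O$ be the closure of $\{z_b\mid b\in O\}$.

Since $\mathbb A$ is binary, the orbit of $(b,c)$ is determined by $c$ and the restriction of $z_b$ to the atoms of $c$. We may therefore define

$$A_c(z)=\begin{cases}\mathbf A(b,c)&\text{if $z$ agrees on $c$ with $z_b$ for some $b\in O$,}\\ 0&\text{if there is no such $b$.}\end{cases}$$

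The map $c\mapsto A_c$ is equivariant. Let $t_O$ be the value of $\mathbf t$ on $O$. For finitary $\mathbf x$ put

$$f_O^{\mathbf x}=\sum_{c\in C}\mathbf x(c)A_c-t_O.$$

This function has degree at most $d$, and $\mathbf x\mapsto f^{\mathbf x}_O$ commutes with averages. By continuity, $\mathbf x$ is a solution exactly when $f_O^{\mathbf x}\ge0$ on $X_O$ for every orbit $O\subseteq B$.

Let $\mathcal B_O$ be the set of box types of dimension at most $d$ that lie in $X_O$.

**Lemma 17.** *The set $\mathcal B_O$ is computable.*

*Proof.* We claim that $z\in X_O$ if and only if $z$ agrees with some $z_b$ on every set of at most $\ell$ atoms. Necessity is clear.

For sufficiency, take a finite set $T$. The colouring $z$ prescribes the equalities and relations between the atoms of $T$ and the entries of a tuple $b$ of type $O$. The condition on sets of at most two atoms makes these prescriptions consistent, so they define a structure on $T\cup b$. Every substructure with at most $\ell$ elements embeds in $\mathbb A$, by the condition applied to its intersection with $T$. So the structure omits $\mathcal F$, and by (F1) it is realised over $T$. This proves the claim.

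To test whether $Q_a\subseteq X_O$, it now suffices to inspect the finitely many $a$-orbits of tuples of at most $\ell$ atoms, with all colourings of them allowed by $Q_a$. ∎

### 8.3 Patterns of zeros

Order the colours, and let $z_a\in Q_a$ give each atom its least allowed colour. A *test point* of $Q_a$ is a colouring in $Q_a$ that differs from $z_a$ on at most $d$ atoms.

A function $f$ of degree at most $d$ vanishes on $Q_a$ if it vanishes on the test points. Indeed, suppose that $z\in Q_a$ differs from $z_a$ on a finite set of more than $d$ atoms. The alternating sum of $f$ over all ways of undoing a subset of these changes is zero. By induction, $f$ vanishes on all finite modifications of $z_a$ within $Q_a$, and these are dense in $Q_a$.

The test points of all boxes of a given type are indexed by an orbit-finite set. So for $Z\subseteq\mathcal B_O$, the condition that $f_O^{\mathbf x}$ vanishes on $Z$ is an equivariant orbit-finite system of equations in $\mathbf x$.

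**Lemma 18.** *It is decidable whether a set $Z\subseteq\mathcal B_O$ is closed.*

*Proof.* The functions of degree at most $d$ are the finitary linear combinations $f$ of indicators of cylinders on at most $d$ atoms. These cylinders are indexed by an orbit-finite set, and vanishing on $Z$ is an equivariant system of equations in the coefficients of $f$.

Given $\tau\notin Z$, go through the finitely many orbits of test points of $\tau$. Take a representative $z$ and a support $S$ of $z$. The value $f(z)$ is a linear function of the $S$-orbit sums of the coefficients. By Lemma 9 we can decide whether it is non-zero for some solution of the equations. ∎

### 8.4 The shadow

A *pattern* $\mathcal Z$ chooses a closed set $Z_O\subseteq\mathcal B_O$ for each orbit $O\subseteq B$. By Lemmas 17 and 18 we can list all patterns. By Lemma 9 we can compute, for each of them, the set

$$L_{\mathcal Z}=\{\mathbf x^\Sigma\mid\mathbf x\text{ is finitary, and }f_O^{\mathbf x}\text{ vanishes on }Z_O\text{ for all }O\}.$$

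Choose a representative $c_U$ of each orbit $U\subseteq C$. Since heads are linear and invariant,

$$\mathrm{hd}_\tau(f_O^{\mathbf x})(p)=h_{O,\tau}(\mathbf x^\Sigma,p),\qquad\text{where}\quad h_{O,\tau}(\mathbf y,p)=\sum_U\mathbf y(U)\,\mathrm{hd}_\tau(A_{c_U})(p)-t_O\,\mathrm{hd}_\tau(1)(p).$$

Each $h_{O,\tau}$ is a computable polynomial with rational coefficients.

**Lemma 19.** *A vector $\mathbf y$ belongs to the shadow if and only if there is a pattern $\mathcal Z$ such that $\mathbf y\in L_{\mathcal Z}$ and $h_{O,\tau}(\mathbf y,p)>0$ for all $O$, all $Z_O$-critical $\tau$, and all weightings $p$ of $\tau$.*

*Proof.* The "only if" part is Theorem 12(1), applied to each $O$.

Conversely, let $\mathbf x$ witness $\mathbf y\in L_{\mathcal Z}$. Then $Z_O$ certifies $f_O^{\mathbf x}$ for every $O$. Treat the orbits $O$ one at a time. By Theorem 12(2), we can replace $\mathbf x$ by an average of it for which $f_O^{\mathbf x}\ge0$ on $X_O$. Averaging preserves orbit sums, all the certificates, and nonnegativity on the orbits already treated. At the end $\mathbf x$ is a finitary solution with $\mathbf x^\Sigma=\mathbf y$. ∎

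The condition in Lemma 19 is a computable first-order formula over the real field. Quantifier elimination [17] turns it into a semialgebraic description and decides whether the shadow is empty. This proves Theorem 3. ∎

## 9 Optimisation problems

**Proof of Theorem 4.** Enlarge the support of the system so that it supports $\mathbf s$. Then $\mathbf s\cdot\mathbf x$ is a rational linear function of $\mathbf x^\Sigma$. By Theorem 3, its set of values is a computable semialgebraic interval. The finite endpoints of such an interval are algebraic, and its description shows whether they belong to it. ∎

### 9.1 Simulating polynomials

For the rest of this section, let $\mathbb A$ be free and not unary.

**Lemma 20.** *There are an infinite finitely supported set $P\subseteq\mathbb A$ and a finitely supported function $E:\mathbb A\times P\to\{0,1\}$ with the following property. For all finite $T'\subseteq T\subseteq P$, some atom $\beta$ satisfies $\{\gamma\in T\mid E(\beta,\gamma)=1\}=T'$.*

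*Proof.* Take a tuple of some relation that contains two distinct atoms $\beta_0,\gamma_0$, and let $S$ be the set of its other atoms. Let $P$ be the $(S\cup\{\beta_0\})$-orbit of $\gamma_0$. Let $E$ be the indicator of the $S$-orbit of $(\beta_0,\gamma_0)$. Given $T'\subseteq T$, freely amalgamate $S\cup T$ with a copy of $S\cup T'\cup\{\beta_0\}$ over $S\cup T'$. The copy of $\beta_0$ is as required. ∎

Let $q\in\mathbb Q[p_1,\dots,p_r]$ have degree at most $k$. Write $P^{(k)}$ for the set of non-repeating $k$-tuples over $P$. For $b=\beta_1\dots\beta_r\in\mathbb A^r$ and $c=\gamma_1\dots\gamma_k\in P^{(k)}$, define $\widetilde q(b,c)$ by replacing each monomial $p_{i_1}\cdots p_{i_j}$ of $q$, where $i_1\le\dots\le i_j$, with

$$E(\beta_{i_1},\gamma_1)\cdots E(\beta_{i_j},\gamma_j).$$

Fix a finite $T\subseteq P$, and for each subset of $T$ fix an atom given by Lemma 20. For $p\in[0,1]^r$, draw independent random subsets $T_1,\dots,T_r\subseteq T$, putting each atom in $T_i$ independently with probability $p_i$. Let $b_p$ be the tuple of the corresponding atoms. The entries of $c$ are distinct, so

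$$\mathbb E\,\widetilde q(b_p,c)=q(p)\qquad(c\in T^{(k)}).\tag{3}$$

In the other direction, let $\delta_T(b)\in[0,1]^r$ have coordinates $\frac1{|T|}\sum_{\gamma\in T}E(\beta_i,\gamma)$. Almost all $k$-tuples over $T$ are non-repeating, so uniformly in $b\in\mathbb A^r$ we have

$$\frac1{|T^{(k)}|}\sum_{c\in T^{(k)}}\widetilde q(b,c)=q(\delta_T(b))+O(1/|T|).\tag{4}$$

### 9.2 Proof of Theorem 5

Let $W$ be the set of $w=(w_0,\dots,w_n)$ with $\max_i|w_i|=1$ such that $w_0+\sum_iw_iy_i\ge0$ for all $y\in K$. This set is compact and semialgebraic. If $y\in K$, then all these affine forms are positive at $y$. If $y$ is outside the closure of $K$, then one of them is negative at $y$.

We first present $W$ as a projection of a zero set. By the finiteness theorem [1, Section 2.7], $W$ is a finite union of sets given by finitely many non-strict polynomial inequalities with real algebraic coefficients. Replace each coefficient by a new variable, constrained by its minimal polynomial and by a closed isolating interval with rational endpoints. Then replace each inequality $g\ge0$ by $g=s^2$ with a new variable $s$, conjunctions by sums of squares, and the union by a product.

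All variables can be confined to a cube. After rescaling, we obtain a nonnegative rational polynomial $q$ and rational affine functions $w_i(p)$ with

$$W=\{(w_0(p),\dots,w_n(p))\mid p\in[0,1]^r,\ q(p)=0\}.$$

Let $k\ge1$ bound the degree of $q$. Take unknowns $y_1,\dots,y_n$ indexed by the empty tuple, and unknowns $\mathbf x_0(c),\dots,\mathbf x_{n+1}(c)$ for $c\in P^{(k)}$. The constraints are $\sum_c\mathbf x_0(c)=1$, $\sum_c\mathbf x_i(c)=y_i$ for $1\le i\le n$, and

$$\sum_{i=0}^n\sum_c\widetilde{w_i}(b,c)\,\mathbf x_i(c)+\sum_c\widetilde q(b,c)\,\mathbf x_{n+1}(c)\ \ge\ 0\qquad(b\in\mathbb A^r).$$

Given a finitary solution, let $T$ contain the atoms that it uses. For $p$ with $q(p)=0$, take the expectation of the row $b_p$. By (3) we get $w_0(p)+\sum_iw_i(p)y_i\ge0$. Hence $y$ is in the closure of $K$.

Conversely, let $y\in K$. By compactness, $w_0+\sum_iy_iw_i+Lq>0$ on the whole cube for some $L$. Spread the totals $1,y_1,\dots,y_n,L$ uniformly over $T^{(k)}$. By (4) this is a solution when $T$ is large.

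For the last statement of the theorem, take $K=(-\infty,\theta)$ with $\theta$ algebraic, and maximise $y_1$. ∎

## 10 Undecidability

Both reductions start from the halting problem for deterministic two-counter machines [15].

### 10.1 Machines as zero sets

Let the machine have states $1,\dots,m$. Encode the configuration at time $t$, with state $s$ and counter values $n_1,n_2$, by

$$u^t=(s/m,\ 2^{-n_1},\ 2^{-n_2},\ 2^{-t})\in[0,1]^4.$$

Each branch of an instruction, from state $s$ to state $s'$, is a system of affine equations between the old point $u$ and the new point $v$. It says that $u_1=s/m$, $v_1=s'/m$, $v_4=u_4/2$, and that the untouched counter is copied. For the coordinate $j$ of the other counter it says

- $v_j=u_j/2$ for an increment,
- $v_j=u_j=1$ for a successful zero test,
- $v_j=2u_j$ for a decrement.

Write each system as a sum of squares, and let $q(u,v)\ge0$ be the product of these sums. Also put $q_0(u)=\|u-u^0\|^2$.

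Inside the cube, a decrement forces $u_j\le\frac12$, so the branches exclude one another. The zero set of $q$ in $[0,1]^4\times[0,1]^4$ is therefore the graph of a partial function $F$. As the graph is compact, $F$ is continuous and has a compact domain. The machine halts exactly when the sequence $u^0,F(u^0),F^2(u^0),\dots$ leaves this domain.

We fix a universal machine and vary only its initial counters. Then $q$ is fixed, and so is the atom dimension of the systems below.

### 10.2 Proof of Theorem 7

We use the notation of Section 9.1, with $k$ bounding the degrees of $q$ and $q_0$. Take unknowns $\mathbf x(b)$ for $b\in\mathbb A^4$ and $\mathbf y(c)$ for $c\in P^{(k)}$. The constraints are

$$\sum_c\mathbf y(c)\ \ge\ 0,\tag{5}$$

$$\mathbf x(b)+\sum_c\widetilde{q_0}(b,c)\,\mathbf y(c)\ \ge\ 1\qquad(b\in\mathbb A^4),\tag{6}$$

$$\mathbf x(b')-2\,\mathbf x(b)+\sum_c\widetilde q(bb',c)\,\mathbf y(c)\ \ge\ 0\qquad(b,b'\in\mathbb A^4).\tag{7}$$

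We show that this system has a solution exactly when the machine halts.

*Suppose that the run is infinite and that $(\mathbf x,\mathbf y)$ is a solution.* The sum in (5) has finitely many non-zero terms, so $\mathbf y$ is zero outside $T^{(k)}$ for some finite $T\subseteq P$. Put $e_t=\mathbb E\,\mathbf x(b_{u^t})$.

Take the expectation of (6) at $b_{u^0}$, and of (7) at independent tuples $b_{u^t}$ and $b_{u^{t+1}}$. By (3), the terms with $\mathbf y$ disappear. We get $e_0\ge1$ and $e_{t+1}\ge2e_t$ for all $t$. But $\mathbf x$ is finitely supported, so it takes finitely many values. This is a contradiction.

*Suppose that the run is $u^0,\dots,u^n$, with $u^n$ outside the domain of $F$.* Choose a continuous $\psi_n:[0,1]^4\to[0,1]$ that is 1 at $u^n$ and 0 on the domain of $F$. For $i=n-1,\dots,0$, use Tietze's theorem to extend $\psi_{i+1}\circ F$ to a continuous $\psi_i:[0,1]^4\to[0,1]$. Then $\psi_0(u^0)=1$. Put

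$$\varphi=-1+3\sum_{i=0}^n2^i\psi_i.$$

We have $\varphi(u^0)\ge2$. On the domain of $F$ the sums telescope, giving

$$\varphi(F(u))-2\varphi(u)=1+3\psi_0(F(u))\ge1.$$

By compactness there is $L>0$ such that for all $u,v\in[0,1]^4$,

$$\varphi(u)+Lq_0(u)\ge\tfrac32,\qquad\varphi(v)-2\varphi(u)+Lq(u,v)\ge\tfrac12.$$

For a finite $T\subseteq P$, put $\mathbf x(b)=\varphi(\delta_T(b))$, and spread the total $L$ uniformly over $T^{(k)}$ to define $\mathbf y$. Both vectors are finitely supported. By (4), they satisfy (5)–(7) when $T$ is large. ∎

### 10.3 Proof of Theorem 6

Let $\mathbb A$ be the random $h$-uniform hypergraph, with $h\ge3$. A block $e$ of $h-2$ atoms defines a graph on $\mathbb A$, in which $\alpha$ and $\beta$ are adjacent if $e\cup\{\alpha,\beta\}$ is a hyperedge. Similarly, a block of $h-1$ atoms defines a set of atoms.

Our rows $b$ are all tuples made of five blocks of the first kind and four of the second. Thus a row induces, on every finite set $T$, five graphs $G_0,\dots,G_4$ and four subsets. Every such structure on $T$ is induced by some row, as one sees by taking disjoint blocks of new atoms.

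Call two of the subsets $\mathit{Res}$ and $\mathit{Init}$. Read the other two as a map $\chi:T\to\mathbb Z_3$, through a fixed surjection $\{0,1\}^2\to\mathbb Z_3$. Write $\alpha\to\beta$ if $G_0(\alpha,\beta)$ holds and $\chi(\beta)=\chi(\alpha)+1$. With means taken over $T$, define

$$u_i(\alpha)=2\operatorname{mean}_\beta\,[\beta\in\mathit{Res}]\,[G_i(\alpha,\beta)]\quad(1\le i\le4),\qquad\mathrm{out}(\alpha)=\operatorname{mean}_\beta\,[\alpha\to\beta].$$

Each atom now carries a point $u(\alpha)\in[0,2]^4$. Consider the following sum of five nonnegative terms:

$$\begin{aligned}\Phi={}&\Big(\operatorname{mean}_\alpha[\alpha\in\mathit{Res}]-\tfrac12\Big)^2+\Big(\operatorname{mean}_\alpha[\alpha\in\mathit{Init}]-\tfrac14\Big)^2+\operatorname{mean}_\alpha\,[\alpha\in\mathit{Init}]\,q_0(u(\alpha))\\&+\operatorname{mean}_{\alpha,\beta}\,[\alpha\to\beta]\,q(u(\alpha),u(\beta))+\operatorname{mean}_\alpha\Big(\mathrm{out}(\alpha)-\tfrac18u_4(\alpha)\Big)^2.\end{aligned}$$

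Multiply everything out, giving each occurrence of a mean its own variables. This writes $\Phi$ as $\operatorname{mean}_{c\in T^k}\psi(b,c)$ for a fixed $k$. Here $\psi$ is an equivariant rational combination of products of indicators, and it does not depend on $T$. In each product, no pair of variables carries two edge indicators. Our system is

$$\sum_{c\in\mathbb A^{(k)}}\psi(b,c)\,\mathbf x(c)\ \ge\ 1\qquad\text{for all rows }b.\tag{8}$$

**Claim 21.** *If the run is infinite, then (8) has no finitary solution.*

*Proof.* Let $T$ contain the atoms used by a finitary vector $\mathbf x$. We build a random structure on $T$.

Independently put each atom in $\mathit{Res}$ with probability $\frac12$, or give it the label $t\in\mathbb N$ with probability $2^{-t-2}$. Let $\mathit{Init}$ consist of the atoms labelled 0. Let $\chi$ be the label modulo 3, and 0 on $\mathit{Res}$. Join two atoms in $G_0$ if their labels are consecutive. For $1\le i\le4$, join an atom labelled $t$ to an atom of $\mathit{Res}$ in $G_i$ with probability $u^t_i$, independently. There are no other edges. Let $b$ be a row that induces this structure.

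For non-repeating $c$, the edge indicators in each product of $\psi(b,c)$ are independent given the labels. So $\mathbb E\,\psi(b,c)$ is obtained from the formula for $\Phi$ by replacing means with expectations over independent labels, and edges with their conditional probabilities.

In this evaluation, an atom labelled $t$ has $u=u^t$ and $\mathrm{out}=2^{-t-3}=u_4^t/8$. An atom of $\mathit{Res}$ has $u=0$ and $\mathrm{out}=0$. Arrows go only from label $t$ to label $t+1$. All five terms therefore vanish. So the left-hand side of (8) has expectation 0, and some row is violated. ∎

**Claim 22.** *If the machine halts, then $\Phi\ge\varepsilon$ on all non-empty finite structures, for some $\varepsilon>0$.*

*Proof.* Suppose that $\Phi\to0$ along a sequence of structures. We associate three measures with each of them:

- $\lambda$ has mass $1/|T|$ at $u(\alpha)$ for each $\alpha\in T$;
- $\iota\le\lambda$ is the part that comes from $\mathit{Init}$;
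- $\nu\le\lambda\otimes\lambda$ has mass $1/|T|^2$ at $(u(\alpha),u(\beta))$ for each arrow $\alpha\to\beta$.

Pass to a subsequence along which all three converge weakly, and use the same letters for the limits. The two inequalities persist.

By the first term of $\Phi$, the measure $\lambda$ is concentrated on $[0,1]^4$. By the second and third terms, $\lambda(\{u^0\})\ge\iota(\{u^0\})=\frac14$. By the fourth, $\nu$ is concentrated on the graph of $F$. By the fifth and the Cauchy–Schwarz inequality, the first marginal of $\nu$ has density $u_4/8$ with respect to $\lambda$.

Suppose that $\lambda(\{u^t\})>0$. Since $u^t_4>0$, the first marginal of $\nu$ gives positive mass to $u^t$. So $F$ is defined at $u^t$, and $\nu(\{(u^t,u^{t+1})\})>0$. As $\nu\le\lambda\otimes\lambda$, we get $\lambda(\{u^{t+1}\})>0$. By induction the run is infinite, a contradiction. ∎

If the machine halts, spread the total $2/\varepsilon$ uniformly over $T^{(k)}$. By Claim 22, every row of (8) is then at least $2-O(1/|T|)$. This gives a finitary solution for large $T$. Together with Claim 21, this proves Theorem 6. ∎

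## 11 Conclusions

Over binary free atoms, finitary orbit-finite linear programming is decidable. Once two atoms can be linked, it has the expressive power of convex semialgebraic optimisation. Two natural extensions lead to undecidability: a random ternary relation, and solutions that are finitely supported but not finitary. Several questions remain.

**Question 1.** What is the complexity of Fin-Ineq-Solv over the Rado graph? Our procedure enumerates all patterns, and we have not tried to make it efficient.

**Question 2.** Which free atoms of higher arity have decidable Fin-Ineq-Solv? Lemma 9 and Theorem 12 hold in every arity. What fails is the encoding of rows by colourings of single atoms.

**Question 3.** Does Theorem 3 hold for the generically ordered Rado graph? Our averaging relies on (F3), which fails in the presence of a linear order.
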